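# The Price of Marginalization for Experiment Design in Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments in a Markov chain are planned as state-action visitations, but they are carried out as trajectories. The usual way to pass from one to the other is *marginalization*, which replaces a mixture or history-dependent policy by the Markov policy with the same visitations. We ask how much information this step can destroy in an episode of length $H$. For D-design, the worst-case loss is a factor $\Theta(\sqrt H)$. The upper bound $22\sqrt H$ holds for every chain and kernel, with no dependence on dimension, noise or regularization. No rule that executes a visitation without looking at the kernel does better, up to a constant. The bound is not a consequence of diminishing returns: for monotone submodular objectives, the worst-case loss is $\Theta(H/\log H)$. In that class, the same loss can be forced on every Markov policy, even against a competitor that remembers only one previous state.

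## 1 Introduction

A measurement campaign is judged by the data it collects. When measurements are taken along trajectories of a controlled Markov chain, planning over all trajectories is intractable. Mutný, Janik and Krause (2023) therefore optimize the state-action visitation, which is a convex problem. Their solver returns a mixture of policies. One can execute a random component of the mixture, or marginalize it into one Markov policy, as the exact variant of their algorithm Markov-Design does before each episode. The convex objective assigns the same value to both choices, yet they can collect very different data.

**Quantity of interest.** We study the expected information gain of the executed trajectories. It depends on which measurements occur together, and visitations do not record this.

**Forgetting.** Let a drone start at a random point of a ring and survey it for $H$ steps. A mixture tosses one coin and flies clockwise or anticlockwise, visiting $H$ sites. Its marginalization tosses a coin at every step and visits about $\sqrt H$ sites. With correlated features, information can also be redundant in ways that no count of sites detects. Can the loss then be larger?

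**Contribution.** We prove that for D-design it cannot, up to a constant. We also determine the loss for general submodular objectives, where it is almost quadratically larger.

| Objective | Previous upper bound | Worst-case loss |
|---|---|---|
| D-design, arbitrary kernel | $O(H)$ | $\Theta(\sqrt H)$ (Theorems 1, 2) |
| Monotone submodular | $O(H)$ | $\Theta(H/\log H)$ (Theorem 3) |

The first result makes marginalization minimax optimal among kernel-independent execution rules. The second also gives the worst-case gap, as a function of $H$, between Markov and history-dependent policies in submodular reinforcement learning (RL).

## 2 Background and Related Work

**Environment.** The state set $\mathcal X$ and action set $\mathcal A$ are finite. The initial distribution and transitions $p(x'|x,a)$ are known. An episode produces $\tau=(x_0,a_0,\dots,x_{H-1},a_{H-1},x_H)$. A *policy* may use the whole history and private randomness, so mixtures are included. A *Markov policy* draws $a_h\sim\pi_h(\cdot|x_h)$ with fresh randomness.

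### 2.1 Related Work

**Convex RL.** Markov-Design builds on the Frank–Wolfe scheme of Hazan et al. (2019). Mutti et al. (2022, 2023) show that objectives of expected visitations can misrepresent finitely many episodes, and that memory can help in a single episode. We determine the multiplicative size of this effect.

**Submodular RL.** Wang et al. (2020) study submodular planning, with log-determinants as a main example. Their Lemma 3 implies that policies with equal visitations have values within a factor $O(H)$. This is the best general bound for marginalization that we know of. Prajapat et al. (2024) show that Markov policies are optimal in deterministic chains with a fixed start. They and De Santi et al. (2024) also give guarantees under bounded curvature. Rohwedder and Zenklusen (2026) compute an $O(\log H)$-approximate history-dependent policy in quasi-polynomial time. Theorem 3 shows that no Markov policy, however it is computed, can guarantee a factor $o(H/\log H)$.

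**Rounding.** The correlation gap of Agrawal et al. (2012) compares a distribution with the product of its marginals. Ours is its analogue for Markov chains. Chlamtáč et al. (2010) and Chalermsook et al. (2021) compare a Markov walk with other flows under the same edge capacities, for events determined by the two endpoints. We share their use of a potential that telescopes along the chain, but our objectives depend on the whole path.

### 2.2 Estimation

At $(x,a)$ we observe $f^\top\Phi(x,a)$ with noise variance $\sigma^2_{x,a}$, and we estimate $f$ by least squares with regularization $\lambda$. Since there are finitely many features, we work in their span $\mathbb R^n$. Put

$$I(x,a)=\frac{\Phi(x,a)\Phi(x,a)^\top}{\lambda\sigma_{x,a}^2},\qquad I(\tau)=\sum_{h=0}^{H-1}I(x_h,a_h).$$

Our proofs allow arbitrary matrices $I(x,a)\succeq0$. The *gain* of episodes $\tau_1,\dots,\tau_T$ is $\log\det(\mathrm{Id}+\sum_tI(\tau_t))$. This is the decrease of the D-design objective for the full parameter $f$. In the Gaussian model it is twice the mutual information between $f$ and the data. Logarithms are natural unless indicated.

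## 3 Marginalization: Problem Statement

Let $d_h$ be the law of $(x_h,a_h)$ under $\pi$. The marginalization of $\pi$ is

$$\bar\pi_h(a|x)=\frac{d_h(x,a)}{\sum_{a'}d_h(x,a')},$$

defined arbitrarily where the denominator vanishes. This is the fixed-horizon rule of Mutný et al. (2023); we do not treat their stationary approximation. Induction on $h$ gives the classical fact (Derman and Strauch, 1966) that

$$(x_h,a_h,x_{h+1})\text{ has law }d_h(x,a)\,p(x'|x,a)\text{ under both }\pi\text{ and }\bar\pi.\tag{1}$$

We compare $J(\pi)$ with $J(\bar\pi)$, where

$$J(\pi)=\mathbb E_\pi\log\det(\mathrm{Id}+I(\tau)).$$

The gain of an episode lies between the average and the sum of the gains of its individual steps. Hence (1) gives $J(\pi)\le HJ(\bar\pi)$.

## 4 Marginalization Theory

### 4.1 D-design

**Theorem 1 (Price of marginalization).** *For every chain, all matrices $I(x,a)\succeq0$ and every policy $\pi$,*

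$$J(\pi)\le22\sqrt H\,J(\bar\pi).$$

*More strongly, there are functions $c_h\ge0$ such that every trajectory possible under $\bar\pi$ satisfies*

$$\log\det(\mathrm{Id}+I(\tau))\le\sum_{h=0}^{H-1}c_h(x_h,a_h,x_{h+1}),$$

*and the right side has expectation at most $22\sqrt H\,J(\bar\pi)$ under $\bar\pi$.*

All proofs are in Appendix B. For Theorem 1, we assign to each state and time a surrogate precision matrix, which summarizes what the Markov policy will learn from there. The gain of any trajectory is bounded through the movement of the surrogate along it. This movement is a sum over transitions, so (1) applies. The main step is a dimension-free bound on the movement (Lemma 3). We have not optimized the constant.

The theorem extends to fully adaptive campaigns.

**Corollary 1 (Episode budget).** *Suppose an adaptive strategy has expected gain $J^*$ in $T$ episodes. Let $\bar\pi$ be the marginalization of its expected visitation, averaged over episodes. Then $T'$ independent episodes of $\bar\pi$ have expected gain at least*

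$$\Big(1-\exp\Big(-\frac{T'}{22\sqrt H\,T}\Big)\Big)J^*.$$

One might hope to avoid the loss by executing visitations in some other way. This is impossible without consulting the kernel.

**Theorem 2 (Tightness).** *Let $H\ge2$.*

*(a) There is an instance with a mixture $\pi$ of two deterministic policies whose visitation is D-optimal and for which $J(\pi)\ge\frac13\sqrt H\,J(\bar\pi)>0$.*

*(b) There are a chain and a visitation $d$ with the following property. For every policy $\pi'$, there are a kernel and a policy $\pi$ with visitation $d$ such that $J(\pi)\ge\frac13\sqrt H\,J(\pi')>0$.*

The instance in (a) also shows that Corollary 1 needs $T'=\Omega(\sqrt H\,T)$ to recover half the gain, for every $T$.

### 4.2 Submodular Objectives

Information gain is submodular, so one may ask whether this alone explains Theorem 1. Let $Q$ be a monotone submodular function on sets of triples $(h,x,a)$, with $Q(\emptyset)=0$. Identify $\tau$ with its $H$ triples and put $J_Q(\pi)=\mathbb E_\pi Q(\tau)$.

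**Theorem 3 (Submodular price).** *Let $H\ge3$.*

*(a) For every chain, every such $Q$ and every policy $\pi$,*

$$J_Q(\pi)\le\Big(1+\frac{4H}{\lfloor\log_2(H+1)\rfloor}\Big)J_Q(\bar\pi).$$

*(b) There is an instance in which a policy using only the current and previous states has value at least $H/3$, while every Markov policy, and every mixture of Markov policies, has value at most $3+2\log H$.*

The state space in (b) is at least exponential in $H$. The result therefore concerns guarantees in terms of the horizon alone.

## 5 Applications & Examples

**Sampling a mixture component.** The other way to execute a mixture can lose the full factor $H$. Take one state, $N$ actions and $I(a)=\beta e_ae_a^\top$. The uniform mixture of constant policies has a D-optimal visitation and gains $\log(1+H\beta)$. As $N\to\infty$, its marginalization gains $H\log(1+\beta)$. The ratio tends to $H$ as $\beta\to\infty$. In the worst case, marginalizing is therefore safer than sampling a component by a factor of order $\sqrt H$.

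**A-design.** For $u\ge0$,

$$\frac u{1+u}\le\log(1+u)\le\frac u{1+u}\big(1+\log(1+u)\big).$$

Suppose $\|I(x,a)\|\le\kappa$ in operator norm. Applying these inequalities to eigenvalues, Theorem 1 bounds the loss in expected variance reduction $\operatorname{Tr}[\mathrm{Id}-(\mathrm{Id}+I(\tau))^{-1}]$ by the factor $22\sqrt H\,(1+\log(1+\kappa H))$.

**Nuisance parameters.** If only a functional of $f$ matters, no bound in terms of $H$ exists. Visit states $0$ and $1$ in order, each time selecting one of $N$ patients. Let $\lambda=\sigma=1$, $\Phi(0,a)=\beta e_a$ and $\Phi(1,a)=\beta e_a+e_0$. The target is the treatment effect $f^\top e_0$. As $\beta\to\infty$, its posterior variance tends to $2/3$ if the same patient is measured twice, and to the prior value $1$ otherwise. The uniform mixture over patients always pairs its measurements. Its marginalization does so with probability $1/N$, losing a factor $N$ at $H=2$.

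## 6 Conclusion

Marginalization costs a worst-case factor $\Theta(\sqrt H)$ for D-design and $\Theta(H/\log H)$ for monotone submodular objectives. For D-design, Theorem 1 also bounds the loss of the *best* Markov policy chosen with knowledge of the kernel. We have not determined whether that loss can reach order $\sqrt H$.

---

# Supplementary Material

## A Additional Results

### A.1 Surrogate precision matrices

For $B\succ0$ and $S\succeq0$, define

$$\ell(S|B)=\log\det(B+S)-\log\det B,$$

$$w(B)=\log\det B+\operatorname{Tr}B^{-1}-n\ge0,\qquad \widetilde B=B+B^{-1}-\mathrm{Id}.$$

The conditional gain $\ell(S|B)$ is nondecreasing in $S$. It equals $\log\det(\mathrm{Id}+S^{1/2}B^{-1}S^{1/2})$, so it is nonincreasing in $B$. It obeys the chain rule

$$\ell(S+R|B)=\ell(S|B)+\ell(R|B+S).$$

The map $B\mapsto\widetilde B$ fixes $\mathrm{Id}$ and has zero derivative there. This will prevent many barely observed directions from contributing a dimension factor.

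For a finitely supported random matrix $S\succeq0$ and a price $\gamma\ge0$, let

$$\Psi^\gamma(B)=\mathbb E\,\ell(S|B)+\gamma w(B),\qquad V(\gamma)=\inf_{B\succ0}\Psi^\gamma(B).\tag{2}$$

The function $V$ is concave and nondecreasing, with $0\le V\le\mathbb E\,\ell(S|\mathrm{Id})$.

**Lemma 1 (Basic properties).** *Let $B\succ0$ and $R,S\succeq0$.*

1. $w(B+S)-w(B)\le\ell(S|B)$.
2. $\widetilde B\succeq\frac34B$, *and* $\ell(S+R|\widetilde B)\le\frac43\ell(S|B)+\ell(R|\widetilde{B+S})$.
3. *For $\gamma>0$, the infimum in (2) is attained, and every minimizer is $\succeq\mathrm{Id}$.*

*Proof.* The inequality $(B+S)^{-1}\preceq B^{-1}$ gives part 1, and also $\widetilde{B+S}\preceq\widetilde B+S$. The scalar inequality $b/4+1/b\ge1$ gives $\widetilde B\succeq\frac34B$. Part 2 follows from the chain rule and $\log(1+\frac43u)\le\frac43\log(1+u)$.

The sublevel sets of $w$ are compact in the positive definite cone, so a minimizer exists. Setting the derivative with respect to $B^{-1}$ to zero gives

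$$B=\mathrm{Id}+\gamma^{-1}\mathbb E\big[S^{1/2}(\mathrm{Id}+S^{1/2}B^{-1}S^{1/2})^{-1}S^{1/2}\big]\succeq\mathrm{Id}.\qquad\square$$

### A.2 Convexity in logarithmic coordinates

The following lemma is standard (compare Wiesel, 2012). We write $\wedge$ and $\vee$ for coordinatewise minimum and maximum.

**Lemma 2 (Convexity and submodularity).** *For any vectors $b_i$, the function $L(y)=\log\det(\mathrm{Id}+\sum_ie^{y_i}b_ib_i^\top)$ is convex, and*

$$L(y\wedge y')+L(y\vee y')\le L(y)+L(y').$$

*Proof.* Let $U$ have columns $e^{y_i/2}b_i$, and put $K=U^\top(\mathrm{Id}+UU^\top)^{-1}U$. Then $\partial_i\partial_jL=\mathbf 1_{i=j}K_{ii}-K_{ij}^2$. The off-diagonal entries are nonpositive, which gives submodularity. Since $0\preceq K\preceq\mathrm{Id}$, we have $\sum_jK_{ij}^2\le K_{ii}$. The Hessian is therefore diagonally dominant and positive semidefinite. $\square$

## B Formal Results and Proofs

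### B.1 Stability of the surrogate

**Lemma 3 (Stability).** *In the setting of (2), let $0<\delta\le\gamma$, let $B$ minimize $\Psi^\gamma$, and let $A\succeq\mathrm{Id}$. Put*

$$\epsilon=\Psi^\gamma(A)-V(\gamma),\qquad\Delta=2V(\gamma)-V(\gamma-\delta)-V(\gamma+\delta)\ge0.$$

*Then every $R\succeq0$ satisfies*

$$\ell(R|\widetilde A)-\ell(R|\widetilde B)\le\frac43\left[\frac{\epsilon+\Delta}{\delta}+\frac{4\sqrt2}{\gamma}\sqrt{\epsilon\,\Psi^\gamma(A)}\right].$$

*Proof.* **Step 1: coordinates.** Simultaneous diagonalization by congruence gives a basis of unit vectors $u_i$, not necessarily orthogonal, with

$$A^{-1}=\sum_is_iu_iu_i^\top,\qquad B^{-1}=\sum_it_iu_iu_i^\top.$$

Both matrices are $\preceq\mathrm{Id}$, so $s_i,t_i\in(0,1]$. For $\sigma\in(0,\infty)^n$, put $\Sigma(\sigma)=\sum_i\sigma_iu_iu_i^\top$. Write $w[\sigma]$ and $\Psi^\gamma[\sigma]$ for the values at $\Sigma(\sigma)^{-1}$. Then

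$$w[\sigma]=\sum_i(\sigma_i-\log\sigma_i)+\text{const}.\tag{3}$$

By Lemma 2 with $b_i=S^{1/2}u_i$, the other term of $\Psi^\gamma[\sigma]$ is convex and submodular in $\log\sigma$.

**Step 2: two distance bounds.** The gradient of $\Psi^\gamma$ vanishes at $t$. Hence $\epsilon$ is its Bregman divergence from $t$ to $s$ in the coordinates $\log\sigma$. Keeping only the contribution of $\gamma w$, and using $\log u\le2(\sqrt u-1)$, gives

$$\frac\epsilon\gamma\ge\sum_i\Big(s_i-t_i-t_i\log\frac{s_i}{t_i}\Big)\ge\sum_i(\sqrt{s_i}-\sqrt{t_i})^2.\tag{4}$$

Next we test the meet and join at perturbed prices, as in the theory of principal partitions (Fujishige, 2005). Define

$$D=w[s\wedge t]-w[s\vee t]=\sum_i\left|\int_{t_i}^{s_i}\frac{1-u}{u}\,du\right|.$$

Since (3) is separable, $\Psi^\gamma$ is submodular. Therefore

$$\begin{aligned}V(\gamma-\delta)+V(\gamma+\delta)&\le\Psi^{\gamma-\delta}[s\wedge t]+\Psi^{\gamma+\delta}[s\vee t]\\&\le\Psi^\gamma[s]+\Psi^\gamma[t]-\delta D,\end{aligned}$$

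which rearranges to

$$D\le(\epsilon+\Delta)/\delta.\tag{5}$$

**Step 3: a path from $B$ to $A$.** For $\theta\in[0,1]$, set

$$\sqrt{\sigma_i}=(1-\theta)\sqrt{t_i}+\theta\sqrt{s_i},\qquad \Sigma=\Sigma(\sigma),\qquad E=\mathrm{Id}-\Sigma.$$

Since $\sigma_i\le(1-\theta)t_i+\theta s_i$, we have $0\prec\Sigma\preceq\mathrm{Id}$. By (3), $w[\sigma]$ is convex in $\theta$. Also, $u-1-\log u\ge(1-u)^2/2$ on $(0,1]$. Applying this to the eigenvalues of $\Sigma$ yields

$$\|E\|_F^2\le2w[\sigma]\le2\max\{w(A),w(B)\}\le2\Psi^\gamma(A)/\gamma.\tag{6}$$

Let a dot denote $d/d\theta$. Put $M=\Sigma^{-1}+\Sigma-\mathrm{Id}$, which runs from $\widetilde B$ to $\widetilde A$, and $X=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$. Differentiation gives

$$\frac d{d\theta}\ell(R|M)=\operatorname{Tr}[P(X-\Sigma X\Sigma)],\qquad P=\Sigma^{-1/2}\big(M^{-1}-(M+R)^{-1}\big)\Sigma^{-1/2}.$$

By Lemma 1, $M\succeq\frac34\Sigma^{-1}$, so $0\preceq P\preceq\frac43\mathrm{Id}$. Moreover, $X-\Sigma X\Sigma=EXE+EX\Sigma+\Sigma XE$. With $\|\cdot\|_*$ the trace norm, it follows that

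$$\frac d{d\theta}\ell(R|M)\le\frac43\big(\|EXE\|_*+2\|E\|_F\|X\Sigma\|_F\big).\tag{7}$$

**Step 4: integration.** The $n$ vectors $v_i=\sqrt{\sigma_i}\,\Sigma^{-1/2}u_i$ satisfy $\sum_iv_iv_i^\top=\mathrm{Id}$, so they are orthonormal. Furthermore,

$$X=\sum_i\frac{\dot\sigma_i}{\sigma_i}v_iv_i^\top,\qquad v_i^\top\Sigma v_i=\sigma_i.$$

Using $E^2\preceq E$, $\Sigma^2\preceq\Sigma$ and (4), we obtain

$$\|EXE\|_*\le\sum_i|\dot\sigma_i|\frac{1-\sigma_i}{\sigma_i},\qquad\|X\Sigma\|_F^2\le\sum_i\frac{\dot\sigma_i^2}{\sigma_i}=4\sum_i(\sqrt{s_i}-\sqrt{t_i})^2\le\frac{4\epsilon}\gamma.$$

Each $\sigma_i$ is monotone in $\theta$, so the first bound integrates to $D$. Integrating (7) and inserting (5) and (6) proves the lemma. $\square$

### B.2 D-design upper bound: Proofs

Unless indicated, expectations are under $\bar\pi$. Write

$$r=J(\bar\pi),\qquad I_h=I(x_h,a_h),\qquad R_h=\sum_{k=h}^{H-1}I_k,\qquad R_H=0.$$

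For each state $x_h$ of positive probability, define $\Psi_h^\gamma$ and $V_h$ by (2), using the conditional law of $R_h$ given $x_h$ under $\bar\pi$. Fix $\gamma\in(0,1)$ and choose a minimizer $B_h=B_h(x_h)$. Set

$$A_0=\mathrm{Id},\qquad A_{h+1}=B_h+I_h,\qquad\epsilon_h=\Psi_h^\gamma(A_h)-V_h(\gamma).$$

Lemma 1 gives $A_h\succeq\mathrm{Id}$.

**Lemma 4 (Total suboptimality).** *We have $\mathbb E\,\Psi_h^\gamma(A_h)\le r$ for every $h$, and*

$$\sum_{h=0}^{H-1}\mathbb E\big[\epsilon_h+(1-\gamma)\ell(I_h|B_h)\big]\le r.$$

*Proof.* The chain rule and part 1 of Lemma 1 give

$$\begin{aligned}\mathbb E\,V_h(\gamma)&=\mathbb E\big[\ell(I_h|B_h)+\ell(R_{h+1}|A_{h+1})+\gamma w(B_h)\big]\\&\ge\mathbb E\big[(1-\gamma)\ell(I_h|B_h)+\ell(R_{h+1}|A_{h+1})+\gamma w(A_{h+1})\big].\end{aligned}$$

Under $\bar\pi$, the matrices $R_{h+1}$ and $A_{h+1}$ are conditionally independent given $x_{h+1}$. The last two terms thus have expectation $\mathbb E\,\Psi_{h+1}^\gamma(A_{h+1})$. Hence

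$$\mathbb E\,\Psi_h^\gamma(A_h)-\mathbb E\,\Psi_{h+1}^\gamma(A_{h+1})\ge\mathbb E\big[\epsilon_h+(1-\gamma)\ell(I_h|B_h)\big]\ge0.$$

The sequence $\mathbb E\,\Psi_h^\gamma(A_h)$ starts at $r$ and is nonnegative, which proves both claims. $\square$

**Proof of Theorem 1.** Let $m=\lceil\sqrt H\rceil$ and $\delta=1/(2m)$. Put

$$\Delta_h(\gamma)=2V_h(\gamma)-V_h(\gamma-\delta)-V_h(\gamma+\delta).$$

We first select the price. The function $\bar V=\sum_{h<H}\mathbb E\,V_h$ is concave and nondecreasing, with values in $[0,Hr]$. For $\gamma_j=\frac12+j\delta$, telescoping gives

$$\sum_{j=0}^{m-1}\sum_{h<H}\mathbb E\,\Delta_h(\gamma_j)=\big[\bar V(\tfrac12)-\bar V(\tfrac12-\delta)\big]-\big[\bar V(1)-\bar V(1-\delta)\big]\le2\delta Hr.$$

The inequality compares the slope on $[\frac12-\delta,\frac12]$ with the slope on $[0,\frac12]$. We may therefore fix $\gamma\in[\frac12,1-\delta]$ with

$$\frac1\delta\sum_{h<H}\mathbb E\,\Delta_h(\gamma)\le\frac{2Hr}m.\tag{8}$$

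Now take any trajectory possible under $\bar\pi$. Lemma 3 holds for every $R$, and in particular for the realized $R_h$. Applying it and then part 2 of Lemma 1 gives

$$\ell(R_h|\widetilde A_h)\le\ell(R_{h+1}|\widetilde A_{h+1})+\frac43\left[\ell(I_h|B_h)+\frac{\epsilon_h+\Delta_h(\gamma)}\delta+8\sqrt2\sqrt{\epsilon_h\Psi^\gamma_h(A_h)}\right].\tag{9}$$

Sum over $h<H$. Since $\widetilde A_0=\mathrm{Id}$ and $R_H=0$, the gain of the trajectory is at most $\frac43$ times the sum of the brackets.

The first term in a bracket depends only on $(x_h,a_h)$. The others depend only on $(x_{h-1},a_{h-1},x_h)$, or on $x_0$ when $h=0$. Grouping terms by transition defines the functions $c_h$.

It remains to bound the expectation. Since $1-\gamma\ge\delta$, Lemma 4 and Cauchy–Schwarz give

$$\sum_h\mathbb E\Big[\ell(I_h|B_h)+\frac{\epsilon_h}\delta\Big]\le2mr,\qquad\sum_h\mathbb E\sqrt{\epsilon_h\Psi_h^\gamma(A_h)}\le\sqrt H\,r.$$

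Together with (8) and $\sqrt H\le m\le2\sqrt H$, these imply

$$\mathbb E\sum_hc_h\le\frac43\Big(2m+\frac{2H}m+8\sqrt{2H}\Big)r\le\frac43(5+8\sqrt2)\sqrt H\,r\le22\sqrt H\,r.$$

Every trajectory possible under $\pi$ is possible under $\bar\pi$. By (1), $\sum_hc_h$ has the same expectation under both policies. $\square$

**Proof of Corollary 1.** Let $\tau_1,\dots,\tau_T$ be the episodes of the adaptive strategy. A uniformly chosen episode has the transition marginals (1) of $\bar\pi$. Fix $B\succeq\mathrm{Id}$ and apply the second statement of Theorem 1 to the matrices $B^{-1/2}I(x,a)B^{-1/2}$. Subadditivity of $\ell(\cdot|B)$ gives

$$22\sqrt H\,T\;\mathbb E_{\bar\pi}\ell(I(\tau)|B)\ge\mathbb E_{\tau_1,\dots,\tau_T}\,\ell\Big(\sum_tI(\tau_t)\Big|B\Big)\ge J^*-\log\det B.$$

Let $\bar J_k$ be the expected gain of $k$ independent episodes of $\bar\pi$. Taking $B$ to be the precision after these episodes and averaging yields

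$$\bar J_{k+1}-\bar J_k\ge\frac{J^*-\bar J_k}{22\sqrt H\,T}.$$

This is the recursion of Nemhauser et al. (1978). Iterating from $\bar J_0=0$ proves the claim. $\square$

### B.3 D-design lower bounds: Proofs

**Proof of Theorem 2.** (a) Let $\mathcal X=\mathbb Z_N$ with $N\ge H$ and a uniform start. Action $a\in\{\pm1\}$ moves $x$ to $x+a$, and $I(x,a)=H^3e_xe_x^\top$. Let $\pi$ be the fair mixture of the two constant policies.

Its expected information matrix is a multiple of the identity. All policies give the same trace, so its visitation is D-optimal. It visits $H$ distinct states, and hence $J(\pi)=H\log(1+H^3)$.

The marginalization is simple random walk. By the reflection principle, the expected maximum of an $(H-1)$-step walk on $\mathbb Z$ is at most $\sqrt{H-1}$. The expected number of measured states is thus at most $1+2\sqrt{H-1}\le\sqrt{5H}$. Each contributes at most $\log(1+H^4)\le\frac43\log(1+H^3)$. Therefore

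$$J(\bar\pi)\le3\sqrt H\log(1+H^3).\tag{10}$$

As $N\to\infty$, $T$ independent episodes of $\pi$ are disjoint with probability tending to one, so their expected gain tends to $TJ(\pi)$. By subadditivity, $T'$ episodes of $\bar\pi$ gain at most $T'J(\bar\pi)$. This proves the remark following the theorem.

(b) A state consists of a clock $h$ and a vector $z\in\mathbb Z_H^H$, initially uniform. Action $a\in\{\pm1\}$ adds $a$ to coordinate $h$ and advances the clock. For $s\in\{\pm1\}^H$, define a kernel by $I^s=H^3e_je_j^\top$, where $j=\langle s,z\rangle\bmod H$.

Let $\pi_s$ draw one fair sign $b$ and play $a_h=bs_h$. At each time, $z$ is uniform and independent of the uniform action. Thus all $\pi_s$ have the same visitation $d$. Under $I^s$, the policy $\pi_s$ gains $H\log(1+H^3)$.

Fix any $\pi'$ and draw $s$ uniformly, independently of its trajectory. The increments $s_ha_h$ of $\langle s,z\rangle$ are then independent fair signs. The gain of $\pi'$, averaged over $s$, obeys the bound (10). It therefore obeys that bound for some $s$. $\square$

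### B.4 Submodular upper bound: Proof

**Proof of Theorem 3(a).** Write $Q(S|S')=Q(S\cup S')-Q(S')$ and $r=J_Q(\bar\pi)$. Let $\bar\tau$ be a trajectory of $\bar\pi$, and let $\bar\tau[i,j)$ consist of its triples with times in $[i,j)\cap[0,H)$. Define

$$g(i,j)=\mathbb E\,Q(\bar\tau[i,j)),\qquad G(t)=\sum_{h\in\mathbb Z}g(h,h+t).$$

Then $G$ is nondecreasing, $G(0)=0$ and $G(t)\le(H+t)r$.

Fix an integer $t\ge0$ and draw $\tau$ from $\pi$. Given $\tau$, draw independent sets $P_h$ and $F_h$ with the laws of $\bar\tau[h-t,h)$ and $\bar\tau[h,h+t)$, conditioned on $\bar x_h=x_h$. Put $F_h^+=\{(h,x_h,a_h)\}\cup F_{h+1}$. Monotonicity and submodularity give

$$Q(\tau)\le Q(F_0)+\sum_{h<H}Q(F_h^+|F_h)\le Q(F_0)+\sum_{h<H}\big[Q(P_h|F_h)+Q(F_h^+|P_h)\big].$$

By (1) and the Markov property, $(P_h,F_h)$ has the joint law of $\bar\tau[h-t,h)$ and $\bar\tau[h,h+t)$. The same holds for $(P_h,F_h^+)$ with the second window one step longer. The last bracket therefore has expectation

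$$\big[g(h-t,h+t)-g(h,h+t)\big]+\big[g(h-t,h+t+1)-g(h-t,h)\big].$$

This expression is nonnegative for every $h\in\mathbb Z$. Extending the sum to all integers gives

$$J_Q(\pi)\le r+2\big(G(2t+1)-G(t)\big).$$

Let $L=\lfloor\log_2(H+1)\rfloor$. Summing over $t=2^j-1$ for $0\le j<L$ yields

$$L\,J_Q(\pi)\le Lr+2G(2^L-1)\le Lr+4Hr.\qquad\square$$

### B.5 Submodular lower bound: Proofs

A *turn* in a graph is an unordered pair of distinct edges with a common endpoint. Suppose an arbitrary set of turns is *marked*. For vertices $y,z$ of a subtree $\mathsf T$, let $\rho(y,z)$ count the marked turns on the path joining them in $\mathsf T$. With $|\mathsf T|$ the number of vertices, define

$$\operatorname{cost}(\mathsf T)=1+\frac{|\mathsf T|}H+\log\sum_{y,z\in\mathsf T}2^{\rho(y,z)/2}.$$

The sum is over ordered pairs, including $y=z$. A path on $H$ vertices has logarithmic cost if it is unmarked and linear cost if it is fully marked.

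The next proof uses Ptolemy's inequality. Its connections to hyperbolicity and to quadratic forms are studied by Nica and Špakula (2016) and Baker et al. (2026).

**Lemma 5 (Intersecting subtrees).** *If $\mathsf T,\mathsf T'$ are intersecting subtrees of a forest, then*

$$\operatorname{cost}(\mathsf T\cup\mathsf T')+\operatorname{cost}(\mathsf T\cap\mathsf T')\le\operatorname{cost}(\mathsf T)+\operatorname{cost}(\mathsf T').$$

*Proof.* Work in the tree $\mathsf T\cup\mathsf T'$ and put $W_{yz}=2^{\rho(y,z)/2}$. We claim that all vertices $y,z,u,v$ satisfy

$$W_{yz}W_{uv}\le W_{yu}W_{zv}+W_{yv}W_{zu}.\tag{11}$$

Suppose the paths $[y,z]$ and $[u,v]$ share an edge. Exchanging their tails at that edge preserves the multiset of turns. One term on the right then equals the left side.

Otherwise, let $b\in[y,z]$ and $b'\in[u,v]$ be the closest vertices of the two paths, possibly equal. Either pairing on the right contains the four segments $[y,b]$, $[z,b]$, $[u,b']$ and $[v,b']$. It loses at most the two turns at $b$ and $b'$. Each term on the right is thus at least half the left side. This proves (11).

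For nonzero $\xi\ge0$, let $Z(\xi)=\xi^\top W\xi$. Multiplying (11) by $\xi_u\xi_v$ and summing gives $W_{yz}Z\le2(W\xi)_y(W\xi)_z$. Hence

$$\partial_y\partial_z\log Z=\frac{2W_{yz}Z-4(W\xi)_y(W\xi)_z}{Z^2}\le0.$$

Integrate $\partial_\alpha\partial_\beta\log Z\le0$ over the rectangle

$$\xi=\mathbf 1_{\mathsf T\cap\mathsf T'}+\alpha\mathbf 1_{\mathsf T\setminus\mathsf T'}+\beta\mathbf 1_{\mathsf T'\setminus\mathsf T},\qquad\alpha,\beta\in[0,1].$$

This proves the inequality for the logarithmic term. The other terms satisfy it with equality. $\square$

We extend the cost to all vertex sets by the uncrossing argument behind Dilworth truncation (Fujishige, 2005).

**Lemma 6 (Covering objective).** *In a finite graph of girth greater than $2H^2$, define*

$$Q(S)=\min\Big\{H,\ \min\sum_i\operatorname{cost}(\mathsf T_i)\Big\},$$

*where the inner minimum is over families of subtrees covering the vertex set $S$. Then $Q$ is monotone and submodular, and $Q(\emptyset)=0$.*

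*A path on $H$ vertices with $N$ marked turns has value at most $2+2\log H+\frac{\log2}2N$. If all its turns are marked, its value is at least $H/3$.*

*Proof.* Normalization and monotonicity are immediate. If $Q(S)=H$ or $Q(S')=H$, the submodular inequality for $S,S'$ follows from monotonicity.

Otherwise, optimal covers of $S$ and $S'$ each have fewer than $H^2$ vertices in total. Together these vertices induce a forest. Pool the two covers, and repeatedly replace two intersecting, non-nested trees by their union and intersection. This preserves how often each vertex is covered. By Lemma 5, it does not increase the cost. It strictly increases $\sum_i|\mathsf T_i|^2$, so the process terminates.

At termination, any two trees are disjoint or nested. Take one copy of each maximal tree. These trees are disjoint and cover $S\cup S'$. The remaining trees cover $S\cap S'$, whose vertices were covered at least twice. This proves submodularity.

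Covering a path by itself gives the upper bound. Now take a fully marked path of value less than $H$. Each tree in an optimal cover has fewer than $H^2$ vertices, so its union with the path is a forest. It therefore meets the path in a segment, say of $n_i$ vertices, and its cost is at least

$$1+\frac{\log2}2(n_i-2)\ge\frac{\log2}2\,n_i\ge\frac{n_i}3.$$

Since $\sum_in_i\ge H$, the lower bound follows. $\square$

**Proof of Theorem 3(b).** We build a chain in which marking a turn requires recalling part of a random key from the previous transition.

**The chain.** Let $K=H^3$ and $\mathcal A=[H]$. Consider the free group with generators $s_{k,a,g}$, indexed by $k\in[K]$, $a\in[H]$ and keys $g\in[H]^K$. Free groups are residually finite. Hence there is a finite quotient $\mathcal G$ in which no nonempty reduced word of length at most $2H^2$ is trivial. Its Cayley graph has girth greater than $2H^2$, and each edge has a unique orientation and label.

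States are pairs $(z,k)\in\mathcal G\times[K]$, and the initial state is uniform. After action $a_h$, the environment draws independent uniform $g_h$ and $k_{h+1}$, and sets

$$z_{h+1}=z_h\,s_{k_h,a_h,g_h}.$$

Mark exactly those turns formed by an incoming edge labelled $(k,a,g)$ and an outgoing edge labelled $(k',a',g')$ with $a'=g(k')$. Apply the objective of Lemma 6 to the set of group coordinates of the visited triples. This projection preserves monotonicity and submodularity.

Words without inverses are reduced, so $z_0,\dots,z_{H-1}$ is always a path. Its turn at $z_h$ is marked exactly when $a_h=g_{h-1}(k_h)$.

**One remembered state.** The pair $(z_{h-1},z_h)$ determines $g_{h-1}$. A policy that remembers the previous state can therefore mark every turn. By Lemma 6, its value is at least $H/3$.

**Markov policies.** We adapt the entropy argument for random access codes (Ambainis et al., 2002). Write $\operatorname{Ent}$ for entropy and $\operatorname{MI}$ for mutual information.

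The tuples $(z_h,k_h,a_h,g_h)$ and $(z_{h+1},k_h,a_h,g_h)$ determine each other. Since $z_h,k_h,g_h$ are independent,

$$\operatorname{Ent}(z_h)+\log K+\operatorname{Ent}(g_h)\le\operatorname{Ent}(z_{h+1})+\operatorname{Ent}(g_h|z_{h+1})+\log K+\log H.$$

Sum over $h$ and use that $z_0$ has maximal entropy. The coordinates of each key are independent, so

$$\sum_{h=0}^{H-3}\sum_{k=1}^K\operatorname{MI}(g_h(k);z_{h+1})\le\sum_{h=0}^{H-3}\operatorname{MI}(g_h;z_{h+1})\le H\log H.\tag{12}$$

The index $k_{h+1}$ is independent of $(g_h,z_{h+1})$. Given $k_{h+1}=k$, a Markov policy must guess $g_h(k)$ from $z_{h+1}$ alone. By Pinsker's inequality, it succeeds with probability at most

$$\frac1H+\sqrt{\tfrac12\operatorname{MI}(g_h(k);z_{h+1})}.$$

Average over $k$, sum over $h$, and apply Cauchy–Schwarz with (12). The number $N$ of marked turns satisfies

$$\mathbb E N\le1+H\sqrt{\frac{\log H}{2K}}\le2.$$

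Lemma 6 now bounds the value of every Markov policy by $2+2\log H+\log2\le3+2\log H$. The value of a mixture is the average of its components' values, so the bound also holds for mixtures. $\square$
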